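# Random-Precision Greedy: Stochastic Submodular Maximization with $n/\epsilon$ Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many evaluations of sampled set functions are needed to maximize their expectation under a cardinality constraint. Known methods that reach the value $(1-1/e)\mathrm{OPT}-\epsilon$ on a ground set of size $n$ have cost bounds of order $n/\epsilon^2$ or more. We show that the right exponent of $1/\epsilon$ is one. For monotone submodular samples with values in $[0,1]$, we give a polynomial-time method that uses $\tilde O(n/\epsilon)$ evaluations for every cardinality $k$. We also prove that $\tilde\Omega(n/\epsilon)$ evaluations are necessary for success with constant probability when $k$ lies between $1/\epsilon^2$ and $\epsilon n$, up to logarithmic factors. The method is a greedy algorithm in which every element is measured to its own random precision. If only the expected function is monotone and submodular, the method uses $\tilde O(nk^2/\epsilon)$ evaluations, and $\tilde\Omega(nk/\epsilon)$ are necessary in the same range of $k$.

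## 1. Introduction

Many selection problems ask for a small set that is good on average, such as a short list of movies for a population of users. Let $V$ be a ground set of $n\ge2$ elements, let $1\le k\le n$, and let $\tilde f(\cdot,z):2^V\to[0,1]$ be a random set function with $\tilde f(\emptyset,z)=0$. We study the problem

$$
\mathrm{OPT}:=\max_{|S|\le k}f(S),\qquad f(S):=\mathbb E_{z\sim P}\big[\tilde f(S,z)\big].\tag{1}
$$

The distribution $P$ is unknown. An algorithm has a supply of independent samples $z_1,z_2,\dots$, which it cannot inspect. In one *evaluation* it names any set $S\subseteq V$ and any index $j$, and receives $\tilde f(S,z_j)$.

Mokhtari, Hassani, and Karbasi (2018) showed that their Stochastic Continuous Greedy method (SCG) reaches the value $(1-1/e)\mathrm{OPT}-\epsilon$ with $O(n^{5/2}/\epsilon^3)$ evaluations. They also used the number of evaluations to compare SCG with a mini-batch greedy method on Problem (1). Later work lowered the factor $1/\epsilon^3$ to $1/\epsilon^2$.

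The exponent two looks final. Estimating one value of $f$ to accuracy $\epsilon$ takes order $1/\epsilon^2$ evaluations, and finding an $\epsilon$-best of $n$ noisy options takes order $n/\epsilon^2$ trials (Mannor and Tsitsiklis, 2004). But the target in (1) is $(1-1/e)\mathrm{OPT}$, and reaching it need not require a nearly best choice at each step. Is a cost of $1/\epsilon^2$ per element really necessary?

It is not. We give each element a random precision and rank the elements by pessimistic estimates of their marginal values. Precise measurements are rare, so a step often gains less than the classical greedy analysis requires. However, such a shortfall comes with a proportional chance of selecting an element of the optimal set. Once that happens, fewer optimal elements remain to account for the gap to $\mathrm{OPT}$, and the guarantee for every later step improves. We prove that these improvements pay for the shortfalls. Our results are as follows.

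(i) If the samples are monotone and submodular, then $\tilde O(n/\epsilon)$ evaluations suffice to find a set of value at least $(1-1/e)\mathrm{OPT}-\epsilon$ with high probability, for all $n$, $k$, and $\epsilon$.

(ii) This is optimal up to logarithmic factors. For $\epsilon\le1/40$ and $\epsilon^{-2}\ln n\le k\le\epsilon n/(64\ln(1/\epsilon))$, any algorithm that succeeds with probability $1/2$ needs $\Omega(n/(\epsilon\ln^2n))$ evaluations.

(iii) If only $f$ is monotone and submodular, then $\tilde O(nk^2/\epsilon)$ evaluations suffice, and $\tilde\Omega(nk/\epsilon)$ are necessary in the range of (ii). The upper bound gives $(1-1/e)$-regret $\tilde O(k\sqrt{nT})$ for stochastic submodular bandits.

After reviewing earlier work (Section 2), we describe Random-Precision Greedy and analyze it with an abstract estimator of marginal values (Section 3). We then build that estimator from evaluations (Section 4) and establish the lower bounds (Section 5). Section 6 lists what remains open. All proofs are in the appendices.

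**Notation.** We write $S+i$ for $S\cup\{i\}$, and set $f(A\mid S)=f(S\cup A)-f(S)$ and $f(i\mid S)=f(\{i\}\mid S)$. Also $x_+=\max\{x,0\}$ and $\beta:=1/k+k/n$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in the parameters, including the inverse failure probability. Numerical constants are not optimized.

## 2. Related Work

**Stochastic submodular maximization.** Karimi et al. (2017) treated Problem (1) for coverage functions, and Hassani et al. (2017) obtained the ratio $1/2$ in general. SCG attains $1-1/e$ for any matroid with $O(1/\epsilon^3)$ stochastic gradients, each costing about $n$ evaluations. Variance reduction (Hassani et al., 2020) and non-oblivious objectives (Zhang et al., 2022) bring this down to $O(1/\epsilon^2)$ gradients. Hassani et al. (2020) also give a lower bound of order $1/\epsilon^2$. It concerns a stochastic gradient oracle for the continuous problem, which is a different model from ours.

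For a cardinality constraint, a simple baseline averages $\tilde O(k/\epsilon^2)$ samples and runs the stochastic greedy method of Mirzasoleiman et al. (2015) on the average. This costs $\tilde O(nk/\epsilon^2)$. Mini-batch greedy methods for finite sums also pay $1/\epsilon^2$ per element (Schwartzman, 2024).

**Noisy oracles and bandits.** Singla et al. (2016) and Chen et al. (2023) adapt the number of measurements to the observed gaps between marginal values. Their worst-case cost is still at least quadratic in $1/\epsilon$. The corresponding bandit methods have regret of order $T^{2/3}$, for example $\tilde O(n^{1/3}k^{2/3}T^{2/3})$ in Fourati et al. (2024). Tajdini et al. (2024) show that, unless $T$ is very large, the exponent $2/3$ is unavoidable when the benchmark is the greedy solution. Our benchmark is $(1-1/e)\mathrm{OPT}$, and the analysis depends on that difference.

| Method | Monotone submodular | Evaluations |
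|---|---|---|
| SCG (Mokhtari et al., 2018) | samples | $O(n^{5/2}/\epsilon^3)$ |
| Stochastic greedy on a sample average | samples | $\tilde O(nk/\epsilon^2)$ |
| **This paper** | samples | $\tilde O(n/\epsilon)$ and $\tilde\Omega(n/\epsilon)$ |
| Stochastic greedy with repeated evaluations (cf. Fourati et al., 2024) | mean only | $\tilde O(nk^2/\epsilon^2)$ |
| **This paper** | mean only | $\tilde O(nk^2/\epsilon)$ and $\tilde\Omega(nk/\epsilon)$ |

*Table 1: Evaluations needed to reach $(1-1/e)\mathrm{OPT}-\epsilon$ in Problem (1).*

**Borrowed techniques.** Our first stage is the threshold greedy method of Badanidiyuru and Vondrák (2014). Our second stage refines the random candidate sets of Mirzasoleiman et al. (2015). That greedy benefits from containing optimal elements is the idea behind partial enumeration (Nemhauser et al., 1978). Ratios above $1-1/e$ are known with exact oracles when $k$ is small (Nemhauser et al., 1978) or proportional to $n$ (Filmus et al., 2025).

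Section 4.2 uses threshold sampling (Duffield et al., 2005) and binary splitting from group testing, and its stored lists resemble the sketches of Cohen et al. (2014). The lower bound combines a hidden optimum in the style of Nemhauser and Wolsey (1978) and Vondrák (2013) with the accounting for adaptive linear measurements in Arias-Castro et al. (2013).

## 3. Greedy Selection with Random Precision

This section separates the selection rule from the way in which marginal values are measured. We use two assumptions.

**Assumption 1.** The function $f$ is monotone and submodular, and $f(\emptyset)=0$.

**Assumption 2.** An estimator $\mathrm{Est}(S,i,b,\alpha)$ is available, where $b>0$ is a scale and $\alpha\in(0,1]$ is a precision. Different calls use independent randomness. Every call with $f(i\mid S)\le b$ satisfies

$$
\big|\mathrm{Est}(S,i,b,\alpha)-f(i\mid S)\big|\le\alpha b/8\tag{2}
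$$

with probability at least $1-q$, where $q:=1/(32n^2)$.

The cost of a call will be proportional to $\alpha^{-2}$. We therefore define the *effort* of a run as the sum of $\alpha^{-2}$ over its calls.

### 3.1 Random-Precision Greedy Method

The method needs a constant-factor guess of $\mathrm{OPT}>0$, which Section 4 supplies by trying powers of two. Stage I takes the elements with large marginal values, for which rough estimates suffice. Stage II spends the rest of the budget.

---

**Algorithm 1: Random-Precision Greedy (RPG)**

**Require:** $B\in[\mathrm{OPT},2\,\mathrm{OPT}]$ and $\delta\in(0,1/16]$. Set $S=\emptyset$, $w=2B/k$, and $\lambda=2^{15}$.

**Stage I.** For $l=\lceil\log_2k\rceil,\dots,1$, set $b=2^lw$ and make one pass over $i\in V$:

- If $|S|<k$ and $\mathrm{Est}(S,i,b,1)\ge3b/8$, add $i$ to $S$.

**Stage II.** Let $t_0=|S|$. For $t=t_0,\dots,k-1$:

1. For each $i\in V$, draw an independent exponential variable $\eta_{t,i}$ with mean $(k-t)/\lambda$. Call $i$ a *candidate* if $\eta_{t,i}\le1$.
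2. Give each candidate the score
$$s_{t,i}=\mathrm{Est}\big(S,i,w,\max\{\eta_{t,i},\delta\}\big)-\tfrac34\eta_{t,i}w+\tfrac18\delta w .$$
3. If there is a candidate, add one of largest score to $S$.

---

### 3.2 Convergence Analysis

Only a $\tilde O(\delta)$ fraction of the elements is ever measured to precision $\delta$, in expectation. This is the source of the saving.

**Lemma 1.** *The expected effort of RPG is at most $n\lceil\log_2k\rceil+2\lambda n(1+\ln k)/\delta$.*

*Proof.* See Appendix A.

To analyze the output, consider the *corrected run*, in which each estimate is moved to the nearest point satisfying (2). It agrees with the actual run until an estimate violates (2).

Fix an optimal set $O$. Let $S_t$ be the current set before step $t$, and put $O_t=O\setminus S_t$ and $\Delta_t=\mathrm{OPT}-f(S_t)$. For a step of Stage II, define

$$
\tau_t=\max\Big\{0,\max_{i\notin O_t}s_{t,i}\Big\},\qquad
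Y_t=\max_{o\in O_t}\big(f(o\mid S_t)-\eta_{t,o}w\big).
$$

Both maxima range over candidates, and an empty maximum is $-\infty$. We call the step a *hit* if $Y_t>\tau_t$. As Appendix B shows, a hit adds an element of $O_t$.

Let $H_t$ be the number of hits before step $t$, and set

$$
m_t=k-H_t,\qquad X_t=\min\big\{\max\{\tau_t,Y_t\},\ \Delta_t/m_t\big\},\qquad D_t=\Delta_t-m_tX_t .
$$

An exact greedy step would gain at least $\Delta_t/m_t$, while RPG gains essentially at least $X_t$. So $D_t\ge0$ measures the shortfall. The next lemma is the main step of the analysis.

**Lemma 2.** *Under Assumptions 1 and 2, with probability at least $15/16$ the corrected run satisfies*

$$
\sum_{t=t_0}^{k-1}D_t\le\frac w\lambda\Big(2\sum_{t=t_0}^{k-1}H_t+10k\Big).\tag{3}
$$

*Proof.* See Appendix B.

Lemma 2 bounds the total shortfall by a small multiple of $\sum_tH_t$. The same sum appears as a gain, because $1/m_t\ge1/k+H_t/k^2$. Comparing the two gives the guarantee of RPG.

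**Theorem 3.** *Let $c_0=2^{-30}$. Under Assumptions 1 and 2, with probability at least $13/16$ all estimates satisfy (2) and RPG returns a set $S$ with $|S|\le k$ and*

$$
f(S)\ge\big(1-1/e+c_0\beta-11\delta\big)\mathrm{OPT}.
$$

*Proof.* See Appendix C.

Thus a relative loss of order $\delta$ costs effort $\tilde O(n/\delta)$. The surplus $c_0\beta$ will absorb sampling errors, which lets the bounds below hold for every $k$ and $\epsilon$.

## 4. Stochastic Set Function Maximization

We now return to Problem (1). For $\epsilon,p\in(0,1)$, both results of this section produce a feasible set $S$ such that

$$
f(S)\ge\big(1-1/e+c_0\beta/2\big)\mathrm{OPT}-\epsilon\quad\text{with probability at least }1-p.\tag{4}
$$

Taking $p=\epsilon$ gives $\mathbb E f(S)\ge(1-1/e)\mathrm{OPT}-2\epsilon$, which is the form of guarantee proved for SCG. All bounds on the number of evaluations hold with certainty.

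### 4.1 Submodular Mean

If nothing is assumed about individual samples, plain averaging provides the estimator.

**Theorem 4.** *Under Assumption 1, the guarantee (4) can be achieved with $\tilde O(nk^2/\epsilon)$ evaluations. Each evaluation uses a fresh sample and a set of size at most $k$.*

*Proof.* See Appendix D.

Such evaluations are exactly what a bandit learner observes. In round $t$ it plays a set $A_t$ with $|A_t|\le k$ and sees only $\tilde f(A_t,z_t)$.

**Corollary 5.** *Under Assumption 1, for every horizon $T$ there is a polynomial-time learner with*

$$
(1-1/e)\,T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^Tf(A_t)\le\tilde O\big(k\sqrt{nT}\big).
$$

*Proof.* See Appendix D.

### 4.2 Submodular Samples

The two recommendation objectives tested by Mokhtari et al. (2018) have more structure, since each user's utility is itself monotone and submodular.

**Assumption 3.** Every function $\tilde f(\cdot,z)$ is monotone and submodular.

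Under this assumption, one evaluation can certify that a sample contributes little to a whole group of elements. The next lemma puts this in the form we need.

**Lemma 6.** *Let $\varphi$ be monotone and submodular with $\varphi(\emptyset)=0$. For $a=1,\dots,M$, let $i_a\in V$ and $\rho_a>0$, and let $\theta_a$ be independent and uniform on $(0,\rho_a)$. The set $\{a:\varphi(\{i_a\})>\theta_a\}$ can be found exactly with an expected number of queries to $\varphi$ of order*

$$
\log\frac{2M\max_a\rho_a}{\min_a\rho_a}+\log^2(2M)\sum_{a=1}^M\frac{\varphi(\{i_a\})}{\rho_a}.
$$

*Proof.* See Appendix E.

Lemma 6 lets us find in advance the samples that matter for each call of RPG. After that, a unit of effort costs only polylogarithmically many evaluations.

**Theorem 7.** *Under Assumption 3, the guarantee (4) can be achieved in polynomial time with $\tilde O(n/\epsilon)$ evaluations.*

*Proof.* See Appendix F.

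Equivalently, after $Q$ evaluations the error relative to $(1-1/e)\mathrm{OPT}$ is $\tilde O(n/Q)$.

## 5. Lower Bounds

A lower bound must allow for an algorithm that evaluates one sample on many sets and reads exact values. We therefore hide the optimum inside every sample.

Throughout this section, assume

$$
\epsilon\le\frac1{40},\qquad\frac{\ln n}{\epsilon^2}\le k\le\frac{\epsilon n}{64\ln(1/\epsilon)}.\tag{5}
$$

For a hidden set $O\subseteq V$, put $\mu_i=1+\epsilon$ for $i\in O$ and $\mu_i=1-10\epsilon$ otherwise. Define

$$
r(x)=\begin{cases}e^{-x},&0\le x\le\epsilon,\\ e^{-\epsilon}(1+\epsilon-x)_+,&x>\epsilon,\end{cases}
\qquad\psi(s)=\min\{1-e^{-s},\,1-\epsilon\}.
$$

For weights $\omega\in[1/2,2]^V$, write $\omega(S)=\sum_{i\in S}\omega_i$ and set

$$
\Phi_\omega(S)=\min\Big\{1-r\big(\omega(S\cap O)/k\big)\,e^{-\omega(S\setminus O)/k},\ 1-\epsilon\Big\}.
$$

Call $S$ *revealing* if $|S|\le2k\ln(1/\epsilon)$ and $|S\cap O|\ge\epsilon k/2$.

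**Lemma 8.** *The function $\Phi_\omega$ is monotone and submodular, takes values in $[0,1]$, and equals $\psi(\omega(S)/k)$ on every set $S$ that is not revealing. Suppose further that $|O|\ge k$, that the $\omega_i$ are independent with means $\mu_i$, and that $f=\mathbb E\Phi_\omega$. Then every feasible $S$ with $f(S)\ge(1-1/e)\mathrm{OPT}-\epsilon$ is revealing.*

*Proof.* See Appendix G.

Until it finds a revealing set, an algorithm can learn about $O$ only through a shift of order $\epsilon$ in the mean weights. The next lemma adds up this information over the elements.

**Lemma 9.** *Let $O$ contain each element independently with probability $\pi\le1/2$, and let $\mathcal T$ have law $P_O$ given $O$. Suppose that $\sum_{i\notin A}\mathrm{KL}(P_A\|P_{A+i})\le J$ for every $A\subseteq V$. Then the mutual information satisfies*

$$
I(O;\mathcal T)\le2\pi\big(3+\ln(1/\pi)\big)J .
$$

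*Proof.* See Appendix H.

Finding a revealing set takes order $\epsilon k$ units of information, while an evaluation supplies only $\tilde O(\epsilon^2k/n)$. Their ratio gives the first bound below.

**Theorem 10.** *There is an absolute constant $c>0$ with the following property. Assume (5). Suppose that a randomized algorithm makes at most $Q$ evaluations and, with probability at least $1/2$, returns a feasible $S$ with $f(S)\ge(1-1/e)\mathrm{OPT}-\epsilon$.*

*(a) If it does so on all instances satisfying Assumption 3, then $Q\ge cn/(\epsilon\ln^2n)$.*

*(b) If it does so on all instances satisfying Assumption 1, then $Q\ge cnk/(\epsilon\ln n)$.*

*Proof.* See Appendix I.

Theorems 7 and 10(a) show that the complexity of Problem (1) with monotone submodular samples is $\tilde\Theta(n/\epsilon)$ throughout the range (5). Part (b) shows that assuming this structure only for the mean, as the continuous theory of SCG does, costs an extra factor $\tilde\Omega(k)$ in evaluations.

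## 6. Conclusion

Reaching $(1-1/e)\mathrm{OPT}-\epsilon$ from sampled monotone submodular functions takes about $1/\epsilon$ evaluations per element. The saving over $1/\epsilon^2$ comes from measuring few elements precisely and charging the resulting shortfalls to the optimal elements that are found.

Several questions remain. Our upper bounds are for cardinality constraints, and we do not know whether $\tilde O(n/\epsilon)$ is possible for general matroids. When only the mean is submodular, our two bounds differ by a factor $k$. Finally, the lower bounds are proved for the range (5) and for constant success probability. They do not cover algorithms that meet the target only in expectation.

## Appendix A. Proof of Lemma 1

Stage I makes at most $n\lceil\log_2k\rceil$ calls, each of effort one. In step $t$ of Stage II, the density of $\eta_{t,i}$ is at most $\lambda/(k-t)$. So the expected effort spent on element $i$ in that step is at most

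$$
\frac{\lambda}{k-t}\int_0^1\frac{d\eta}{\max\{\eta,\delta\}^2}\le\frac{2\lambda}{(k-t)\delta}.
$$

Summing over $i$ and $t$ gives the claim. ∎

## Appendix B. Proof of Lemma 2

We work in the corrected run.

**Stage I.** The first scale is at least $2B$, so it bounds every marginal value. In the pass with scale $b$, an accepted element gains at least $b/4\ge w/2$, and a rejected element has marginal value below $b/2$. Marginal values only decrease as $S$ grows. By induction, as long as $|S|<k$, all marginal values are at most $b$ when the pass with scale $b$ begins, and at most $w$ throughout Stage II. For $k=1$ there is no pass, and the last bound holds because $w=2B$.

**Scores.** Fix a step $t$ of Stage II, and write $g_i=f(i\mid S_t)$. Since $\max\{\eta,\delta\}\le\eta+\delta$, inequality (2) gives

$$
g_i-\eta_{t,i}w\ \le\ s_{t,i}\ \le\ g_i-\tfrac12\eta_{t,i}w+\tfrac12\delta w\tag{6}
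$$

for every candidate $i$. If $Y_t>\tau_t$, the left inequality shows that the largest score belongs to an element of $O_t$. Hence $|O_t|\le m_t$. Also $m_t\ge k-t\ge1$. By monotonicity and submodularity,

$$
0\le\Delta_t\le\sum_{o\in O_t}g_o\le m_tw .\tag{7}
$$

**One step.** Condition on the past, and on the precisions and estimates of the elements outside $O_t$ in step $t$. This fixes $\tau_t$ and leaves the variables $\eta_{t,o}$, $o\in O_t$, independent and exponential. Put $\kappa_t=\lambda/((k-t)w)$.

For $y\ge0$ we have $(g_o-y)/w\le1$. So $Y_t>y$ holds exactly when $\eta_{t,o}<(g_o-y)/w$ for some $o\in O_t$. By (7),

$$
\Pr(Y_t\le y)=\exp\Big(-\kappa_t\sum_{o\in O_t}(g_o-y)_+\Big)\le\exp\big(-\kappa_t(\Delta_t-m_ty)_+\big).\tag{8}
$$

Let $h_t$ be the indicator of a hit, and put

$$
\xi_t=\kappa_tD_t,\qquad d=\kappa_t(\Delta_t-m_t\tau_t)_+ .
$$

Then $0\le\xi_t\le d$, and $\xi_t=d$ when $h_t=0$. Taking $y=\tau_t$ in (8) gives $\Pr(h_t=0)\le e^{-d}$. For $0<x\le d$, taking $y=(\Delta_t-x/\kappa_t)/m_t\ge\tau_t$ gives $\Pr(\xi_t\ge x)\le e^{-x}$. Therefore

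$$
\begin{aligned}
\mathbb E\big[2^{-h_t}e^{\xi_t/2}\big]
&=\tfrac12\,\mathbb E e^{\xi_t/2}+\tfrac12e^{d/2}\Pr(h_t=0)\\
&\le\tfrac12\Big(1+\int_0^d\tfrac12e^{-x/2}\,dx\Big)+\tfrac12e^{-d/2}=1 .
\end{aligned}
$$

**Summation.** It follows that $\prod_{s=t_0}^t2^{-h_s}e^{\xi_s/2}$ is a nonnegative supermartingale with initial value one. By Ville's maximal inequality, it stays below $16$ with probability at least $15/16$. On that event, for every $t$,

$$
\sum_{s=t_0}^t\xi_s\le2\ln2\,(H_t+h_t+4)\le2H_t+10 .
$$

Sum this over $t=t_0,\dots,k-1$. The term $\xi_s$ appears $k-s$ times, and $(k-s)\xi_s=\lambda D_s/w$. This proves (3). ∎

## Appendix C. Proof of Theorem 3

We use three events, each of probability at least $15/16$.

The first is that all estimates satisfy (2). There are at most $2n^2$ calls. By Appendix B, the condition $f(i\mid S)\le b$ holds at every call up to and including the first violation. So a violation occurs with probability at most $2n^2q=1/16$.

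The second event is (3).

For the third, regard the $\eta_{t,i}$ as drawn in advance for all $0\le t<k$, and let $\zeta_t=\min\{1,\min_i\eta_{t,i}\}$. With $u=k-t$, the variable $\min_i\eta_{t,i}$ is exponential with mean $u/(\lambda n)$. Call $u$ *bad* if $\zeta_{k-u}<u/(32\lambda n)$, which has probability at most $1/32$.

By Markov's inequality, with probability at least $15/16$ the bad indices carry at most half of the sum $\sum_{u=1}^{\lceil k/4\rceil}u$. This sum is at least $k^2/32$, so on that event

$$
\sum_{u=1}^{\lceil k/4\rceil}\zeta_{k-u}\ge\frac{k^2}{2^{11}\lambda n}=\frac{k^2}{2^{26}n}.\tag{9}
$$

Assume that all three events hold, so the actual and corrected runs agree. Number the additions of Stage I as steps $0,\dots,t_0-1$. If $\Delta_k\le\mathrm{OPT}/4$, the claim is immediate. Otherwise $\Delta_t>\mathrm{OPT}/4\ge kw/16$ for all $t$, and (7) gives $m_t\ge k/16$ in Stage II. Define the relative gain

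$$
G_t=\frac{\Delta_t-\Delta_{t+1}}{\Delta_t}\in[0,1).
$$

**Steps of Stage I.** Each such step gains at least $w/2\ge\mathrm{OPT}/k$, so $G_t\ge1/k$. Since $f(S_{t_0})<3\,\mathrm{OPT}/4$, we also have $k-t_0\ge\lceil k/4\rceil$. Thus all terms of (9) belong to Stage II.

**Steps of Stage II.** If $X_t>0$, the selected candidate has score at least $X_t$. By (6), it gains at least $X_t+\zeta_tw/2-\delta w/2$. Since $X_t\le w$ by (7), we obtain

$$
\Delta_t-\Delta_{t+1}\ge(1+\zeta_t/2)X_t-\delta w/2 .
$$

This also holds when $X_t=0$. Substitute $X_t=(\Delta_t-D_t)/m_t$ and divide by $\Delta_t$:

$$
\begin{aligned}
G_t&\ge\frac{1+\zeta_t/2}{m_t}-\frac{3D_t}{2m_t\Delta_t}-\frac{\delta w}{2\Delta_t}\\
&\ge\frac1k+\frac{H_t}{k^2}+\frac{\zeta_t}{2k}-\frac{384D_t}{k^2w}-\frac{8\delta}k .
\end{aligned}
$$

**Total gain.** Sum over all steps and apply (3) and (9). The coefficient of $\sum_tH_t$ is $(1-768/\lambda)/k^2\ge0$, and $3840/\lambda\le1/8$. Hence

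$$
\sum_{t=0}^{k-1}G_t\ge1+\frac{k}{2^{27}n}-\frac1{8k}-8\delta .
$$

For $G\in[0,1)$ we have $-\ln(1-G)\ge G+G^2/2\ge(1+1/k)G-1/(2k^2)$. Therefore

$$
\ln\frac{\mathrm{OPT}}{\Delta_k}\ge\Big(1+\frac1k\Big)\sum_tG_t-\frac1{2k}\ge1+\frac1{4k}+\frac k{2^{27}n}-16\delta\ge1+2^{-27}\beta-16\delta .
$$

Finally, use $e^{-x}\le1-x/2$ and $e^x\le1+(e-1)x$ on $[0,1]$. They give $\Delta_k/\mathrm{OPT}\le1/e-c_0\beta+11\delta$, as claimed. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 5

Let $\hat\mu$ be the average of $N$ independent $[0,1]$-valued variables with mean $\mu$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$ we have, for all $\kappa\in(0,1]$,

$$
|\hat\mu-\mu|\le\sqrt{\frac{2\mu\ell}N}+\frac\ell N\le\kappa\mu+\frac{2\ell}{\kappa N}.\tag{10}
$$

**Proof of Theorem 4.** If $\mathrm{OPT}\le\epsilon$, any feasible output satisfies (4). Otherwise one of the guesses $B\in\{1,\frac12,\frac14,\dots\}\cap[\epsilon,1]$ lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$. For each guess, run RPG with $\delta=\epsilon/(22B)$.

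To implement a call, estimate $f(S+i)$ and $f(S)$ separately from fresh samples. Every call has $2B/k\le b\le4B$, and both sets are feasible. Take

$$
\kappa=\frac{\alpha b}{32B},\qquad\ell=\ln\frac4q,\qquad N=\Big\lceil\frac{64\ell}{\kappa\alpha b}\Big\rceil=O\Big(\frac{k^2\log n}{B\alpha^2}\Big).
$$

For the correct guess, both means are at most $B$, so (10) bounds each error by $\alpha b/16$. Thus Assumption 2 holds.

By Lemma 1, a run uses $O(nk^2\log^2n/\epsilon)$ evaluations in expectation. Stop any run that would exceed sixteen times this bound, and let it return $\emptyset$. By Markov's inequality and Theorem 3, a run with the correct guess reaches the value $(1-1/e+c_0\beta)\mathrm{OPT}-\epsilon/2$ with probability at least $3/4$. Repeat each guess $\lceil\log_2(2/p)\rceil$ times, so that some run succeeds with probability at least $1-p/2$.

It remains to select among the outputs. Apply (10) with $\kappa=c_0\beta/4\ge c_0/(4k)$. With $\tilde O(k/\epsilon)$ evaluations, all their values are estimated within $c_0\beta\,\mathrm{OPT}/4+\epsilon/4$, except with probability $p/2$. The output with the largest estimate satisfies (4). ∎

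**Proof of Corollary 5.** If $T\le nk^2$, the regret is at most $T\le k\sqrt{nT}$. Otherwise run the method of Theorem 4 with $\epsilon=k\sqrt{n/T}$ and $p=1/T$, and play its output in any remaining rounds. The regret is at most $\tilde O(nk^2/\epsilon)+\epsilon T+1$. ∎

## Appendix E. Proof of Lemma 6

Put index $a$ in class $l\in\mathbb Z$ if $2^l\le\theta_a<2^{l+1}$. For each nonempty class, build a balanced binary tree whose leaves are its indices. Identify a node with the set $A$ of its leaves, and call it *positive* if $\varphi(\{i_a:a\in A\})>2^l$.

Query each root, and recursively query the children of each positive node. If $\varphi(\{i_a\})>\theta_a$, then all ancestors of $a$ are positive by monotonicity. So the search reaches every such leaf and reads its exact value. The number of queries is at most the number of classes plus twice the number of positive nodes.

The number of classes is at most $2+\log_2(\max_a\rho_a/\min_a\theta_a)$. The variables $\ln(\rho_a/\theta_a)$ are standard exponentials, so their maximum has mean at most $1+\ln M$. This gives the first term of the bound.

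For a positive node $A$, subadditivity gives $\sum_{a\in A}\varphi(\{i_a\})>2^l$, and hence

$$
\sum_{a\in A}\min\{1,\,2\varphi(\{i_a\})/\theta_a\}\ge1 .
$$

Each index lies in at most $1+\lceil\log_2M\rceil$ nodes. With $x_a=2\varphi(\{i_a\})/\rho_a$, the expectation of its summand is $x_a+x_a\ln(1/x_a)$ if $x_a\le1$, and $1$ otherwise. Since $x\ln(1/(Mx))\le1/M$, both are at most $x_a(1+\ln M)+1/M$. So the expected number of positive nodes is at most

$$
\big(1+\lceil\log_2M\rceil\big)\Big(1+(1+\ln M)\sum_ax_a\Big),
$$

which completes the proof. ∎

## Appendix F. Proof of Theorem 7

**Passing to a sample average.** Set

$$
\delta=\frac{\epsilon+c_0\beta}{26},\qquad\ell=\ln\frac{4(n+1)^k}{p},\qquad N=\Big\lceil\frac{8\ell}{\delta\epsilon}\Big\rceil .
$$

Since $\delta\ge c_0k/(26n)$, we have $N=\tilde O(n/\epsilon)$. Let $f_j=\tilde f(\cdot,z_j)/N$ and $\hat f=\sum_{j=1}^Nf_j$. By (10) and a union bound, with probability at least $1-p/2$,

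$$
|\hat f(S)-f(S)|\le\delta\,\mathrm{OPT}+\epsilon/4\qquad\text{for all }|S|\le k.\tag{11}
$$

Fix the samples. We run RPG on $\hat f$, which satisfies Assumption 1, and write $\widehat{\mathrm{OPT}}$ for its optimum. Suppose for now that the guess $B$ is correct.

**The estimator.** For a call $(S,i,b,\alpha)$, let $L=\ln(2/q)$ and $\rho=\alpha^2b/(192L)$. Draw independent thresholds $\theta_1,\dots,\theta_N$ uniformly from $(0,\rho)$, and return

$$
\sum_{j=1}^N\max\{f_j(i\mid S),\rho\}\cdot\mathbf 1\big[f_j(i\mid S)>\theta_j\big].\tag{12}
$$

The $j$th term has mean $f_j(i\mid S)$. It differs from its mean by at most $\rho$ and has variance at most $\rho f_j(i\mid S)$. If $\hat f(i\mid S)\le b$, Bernstein's inequality bounds the probability of violating (2) by

$$
2\exp\Big(-\frac{(\alpha b/8)^2}{3\rho b}\Big)=q .
$$

So Assumption 2 holds.

**Computing the estimator.** Divide the calls into batches. Each pass of Stage I is one batch of $n$ planned calls, and all of Stage II is one batch. Once $|S|=k$, any remaining batches are skipped.

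At the start of Stage II, draw all its variables $\eta_{t,i}$. Then the arguments $i,b,\alpha$ of every planned call are known when its batch begins, and we draw its thresholds at that time. Drawing this randomness early does not change the distribution of the run.

Let $S^\circ$ be the set at the start of a batch. For each $j$, apply Lemma 6 to $\varphi=f_j(\cdot\mid S^\circ)$, with one index for each planned call. This gives, for every call, the list

$$
\mathcal J=\{j:f_j(i\mid S^\circ)>\theta_j\}.
$$

When the call is made, the current set $S$ contains $S^\circ$. By submodularity of $f_j$, the terms of (12) outside $\mathcal J$ vanish. So (12) is computed exactly with $2|\mathcal J|$ further evaluations.

**Cost.** In the corrected run, $\hat f(i\mid S^\circ)\le b$ for every planned call, by Appendix B. Given the batch's planned calls and $S^\circ$, we therefore have

$$
\mathbb E|\mathcal J|\le\sum_j\frac{f_j(i\mid S^\circ)}\rho\le\frac{192L}{\alpha^2}.
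$$

A batch has at most $n^2$ calls, and its values of $\rho$ differ by a factor of at most $\delta^{-2}$. There are $O(\log n)$ batches. Lemmas 1 and 6 thus bound the expected cost of the corrected run by

$$
O\big(N\log^2(n/\delta)+(n/\delta)\log^4n\big)=\tilde O(n/\epsilon).
$$

Stop any run that would exceed sixteen times this bound, and let it return $\emptyset$. On the event of Theorem 3, the actual and corrected runs agree. So with probability at least $3/4$, the run finishes and returns a set with

$$
\hat f(S)\ge(1-1/e+c_0\beta-11\delta)\,\widehat{\mathrm{OPT}}.\tag{13}
$$

**Removing the guess.** Compute $\hat f(V)$. If it is zero, the empty set satisfies (13). Otherwise $\hat f(V)/n\le\widehat{\mathrm{OPT}}\le\hat f(V)$, so one of the guesses $2^{-l}\hat f(V)$, $0\le l\le\lceil\log_2n\rceil$, is correct.

Run each guess $\lceil\log_2(2/p)\rceil$ times. Evaluate $\hat f$ on all outputs and return the best. The total cost is $\tilde O(n/\epsilon)$, and (13) holds with probability at least $1-p/2$. The ratio in (13) lies in $[0,1]$, so (11) gives

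$$
f(S)\ge(1-1/e+c_0\beta-13\delta)\mathrm{OPT}-\epsilon/2 .
$$

Since $13\delta=(\epsilon+c_0\beta)/2$ and $\mathrm{OPT}\le1$, this proves (4). ∎

## Appendix G. Proof of Lemma 8

The function $r$ is nonnegative, nonincreasing, convex, and $1$-Lipschitz. It satisfies $r(x)\le e^{-x}$ and $r(1+\epsilon)=0$.

Write $x=\omega(S\cap O)/k$ and $y=\omega(S\setminus O)/k$. For the function $1-r(x)e^{-y}$, the marginal value of $i\notin S$ is

$$
e^{-y}\big(r(x)-r(x+\omega_i/k)\big)\quad\text{if }i\in O,\qquad
r(x)e^{-y}\big(1-e^{-\omega_i/k}\big)\quad\text{if }i\notin O .
$$

Both expressions are nonnegative and nonincreasing in $x$ and $y$. So this function is monotone and submodular, and truncation at $1-\epsilon$ preserves both properties. The range is clear, and $\Phi_\omega(\emptyset)=0$.

Let $S$ be a set that is not revealing. If $|S\cap O|<\epsilon k/2$, then $x<\epsilon$ and $r(x)=e^{-x}$, so $\Phi_\omega(S)=\psi(x+y)$. Otherwise $|S|>2k\ln(1/\epsilon)$. Then $x+y>\ln(1/\epsilon)$, and both $\Phi_\omega(S)$ and $\psi(x+y)$ equal $1-\epsilon$.

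For the last claim, take any $k$ elements of $O$. Their value of $x$ has mean $1+\epsilon$ and standard deviation at most $1/\sqrt k\le\epsilon$. Hence $\mathbb E\,r(x)\le\epsilon$ and $\mathrm{OPT}\ge1-2\epsilon$. It follows that

$$
(1-1/e)\mathrm{OPT}-\epsilon>1-1/e-3\epsilon .
$$

A feasible set that is not revealing has $|S\cap O|<\epsilon k/2$, so $\mu(S)/k\le1-10\epsilon+11\epsilon^2/2\le1-9\epsilon$. By Jensen's inequality,

$$
f(S)\le1-e^{-1+9\epsilon}\le1-1/e-9\epsilon/e<1-1/e-3\epsilon .
$$

Such a set misses the target. ∎

## Appendix H. Proof of Lemma 9

Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is symmetric, convex in each argument, and at most $\mathrm{KL}(P\|P')$. We also use the standard reverse bound

$$
\mathrm{KL}(P\|P')\le(2+\ln R)\,\mathsf H^2(P,P')\qquad\text{if }dP/dP'\le R .\tag{14}
$$

To verify (14), consider

$$
\big(2+2(\ln s)_+\big)(s-1)^2-\big(2s^2\ln s-s^2+1\big).
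$$

This function and its derivative vanish at $s=1$. Its second derivative is $-4\ln s\ge0$ for $s<1$ and $6-4/s-2/s^2\ge0$ for $s>1$. So it is nonnegative. Put $s=\sqrt{dP/dP'}$ and integrate against $P'$.

Let $\chi_i$ be the indicator of $i\in O$. By the chain rule and the independence of these indicators,

$$
I(O;\mathcal T)\le\sum_iI\big(\chi_i;\mathcal T\mid O\setminus\{i\}\big).
$$

Condition on $O\setminus\{i\}=A$, and let $\bar P=(1-\pi)P_A+\pi P_{A+i}$. The conditional information equals

$$
(1-\pi)\,\mathrm{KL}(P_A\|\bar P)+\pi\,\mathrm{KL}(P_{A+i}\|\bar P).
$$

By convexity, $\mathrm{KL}(P_A\|\bar P)\le\pi\,\mathrm{KL}(P_A\|P_{A+i})$. By (14) with $R=1/\pi$ and the properties of $\mathsf H^2$,

$$
\mathrm{KL}(P_{A+i}\|\bar P)\le\big(2+\ln\tfrac1\pi\big)\mathsf H^2(P_{A+i},P_A)\le\big(2+\ln\tfrac1\pi\big)\mathrm{KL}(P_A\|P_{A+i}).
$$

The law of $O\setminus\{i\}$ is the law of $O$ conditioned on $i\notin O$. Therefore

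$$
I(O;\mathcal T)\le\frac{\pi\big(3+\ln(1/\pi)\big)}{1-\pi}\ \mathbb E\sum_{i\notin O}\mathrm{KL}(P_O\|P_{O+i}),
$$

and the claim follows from $\pi\le1/2$. ∎

## Appendix I. Proof of Theorem 10

Let $O$ contain each element independently with probability $\pi=2k/n$. A Chernoff bound gives $\Pr(|O|<k)\le e^{-k/4}$.

Suppose that $Q$ is below the claimed bound, so that in particular $Q+1\le n^3$. It suffices to show that every deterministic algorithm succeeds on our random instance with probability less than $1/2$. Number the samples in order of first use, so that at most $Q$ are involved.

In each part we couple the real experiment with an *ideal* one, in which $O$ enters only through $\mu$. Let $\mathcal T$ be the transcript of the ideal experiment, and let $P_O$ be its law given $O$.

**Instance for (a).** Let $\sigma^2=1/(128\ln n)$. For each sample $j$, draw independent variables $\gamma_{j,i}\sim\mathcal N(\mu_i,\sigma^2)$. Let $\omega_{j,i}$ be the projection of $\gamma_{j,i}$ onto $[\mu_i-\frac14,\mu_i+\frac14]$. These weights lie in $[1/2,2]$ and have means $\mu_i$. Set $\tilde f(\cdot,z_j)=\Phi_{\omega_j}$, so that Assumption 3 holds by Lemma 8.

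In the ideal experiment, a query $(S,j)$ records $\gamma_j(S)$ in the transcript and passes $\psi(\gamma_j(S)_+/k)$ to the algorithm. The probability that any weight is changed by the projection is at most $2nQe^{-1/(32\sigma^2)}\le2/n$. Outside that event, Lemma 8 shows that the two experiments agree until a revealing set is queried.

Consider the $t$th query $(S,j)$. Take the component of the indicator vector of $S$ orthogonal to the earlier queries on sample $j$, and normalize it to a unit vector $v_t$. If this component vanishes, set $v_t=0$; the answer is then determined by the past. Otherwise, given the past, the answer is equivalent to $\langle v_t,\gamma_j\rangle$, which has law $\mathcal N(\langle v_t,\mu\rangle,\sigma^2)$.

Adding $i$ to the hidden set raises $\mu_i$ by $11\epsilon$. The chain rule for divergence therefore gives

$$
\sum_{i\notin A}\mathrm{KL}(P_A\|P_{A+i})=\frac{121\epsilon^2}{2\sigma^2}\,\mathbb E_A\sum_t\sum_{i\notin A}v_{t,i}^2\le J_{\rm a}:=\frac{121\epsilon^2Q}{2\sigma^2}.
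$$

**Instance for (b).** Let $f=\Phi_\mu$. A sample $z$ consists of independent uniform variables $U_S\in[0,1]$, one for each set, and $\tilde f(S,z)=\mathbf 1[U_S<f(S)]$. The ideal experiment uses $\psi(\mu(S)/k)$ in place of $f(S)$. Again the two experiments agree until a revealing set is queried.

A repeated query gives no information. For a new query, the ideal answer has the law of the indicator that a Poisson variable with mean $\min\{\mu(S)/k,\ln(1/\epsilon)\}$ is positive. Adding $i$ to the hidden set changes this mean only if $i\in S$ and $\mu(S)/k<\ln(1/\epsilon)$. In that case the mean is at least $|S|/(2k)$ and rises by at most $11\epsilon/k$.

Since $\mathrm{KL}(\mathrm{Poi}(s)\|\mathrm{Poi}(s'))\le(s-s')^2/s'$, each $i\in S$ contributes divergence at most $242\epsilon^2/(k|S|)$. By the chain rule,

$$
\sum_{i\notin A}\mathrm{KL}(P_A\|P_{A+i})\le J_{\rm b}:=\frac{242\epsilon^2Q}k .
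$$

**Revealing sets are unlikely.** Let $\mathcal E$ be the event that some query or the output of the ideal experiment is revealing. Put $a=\epsilon k/2$ and $K=2k\ln(1/\epsilon)$. By (5), $a\ge20\ln n$ and $\pi K/a\le1/8\le e^{-2}$.

If $O$ were independent of $\mathcal T$, each of these sets would be revealing with probability at most $(e\pi K/a)^a\le e^{-a}$. Thus $\mathcal E$ has probability at most $(Q+1)e^{-a}\le e^{-a/2}$ under the product of the laws of $O$ and $\mathcal T$.

Data processing, applied to the indicator of $\mathcal E$, gives $\Pr(\mathcal E)\cdot a/2\le I(O;\mathcal T)+\ln2$. By Lemma 9, with $J$ equal to $J_{\rm a}$ or $J_{\rm b}$,

$$
\Pr(\mathcal E)\le\frac{16(3+\ln n)J}{\epsilon n}+\frac{2\ln2}a .
$$

The first term is $O(\epsilon Q\ln^2n/n)$ in part (a) and $O(\epsilon Q\ln n/(nk))$ in part (b). For a small enough constant $c$, we obtain $\Pr(\mathcal E)\le1/4$ in both parts.

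By Lemma 8, when $|O|\ge k$ the algorithm can succeed only by returning a revealing set. Its success probability in the real experiment is therefore at most

$$
\Pr(\mathcal E)+2/n+e^{-k/4}<1/2 .
$$

This contradicts the hypothesis and proves both bounds. ∎
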